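\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\HH}{\mathbb{H}^1}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cyl}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title[Insensitizing with one drift control]{Insensitizing semilinear stochastic parabolic equations with dynamic boundary conditions by one drift control}
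\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study forward stochastic parabolic equations with dynamic boundary conditions whose nonlinearities, in the drift and in the noise, are $C^1$ with bounded derivatives. The drift may depend on the gradient. We prove that a single localized drift control exactly insensitizes the energy functional, provided that the control and observation regions meet, the initial state is zero, and the sources are square integrable with a weight $e^{M/t}$. There is no control in the diffusion terms and no smallness condition. Earlier results concerned linear equations and used two further controls, acting on the whole domain and on the whole boundary. For arbitrary initial states and square integrable sources we obtain $\varepsilon$-insensitizing controls. The proof combines a Carleman estimate, a delayed high-gain feedback, and a convexity property supplied by the Brownian filtration.
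\end{abstract}
\maketitle

\section{Introduction and Main Results}

An insensitizing control cancels the first-order effect of an unknown error in the data on a given functional of the state. For forward stochastic parabolic equations, such controls have so far been constructed for linear equations, with the help of extra controls acting everywhere in the noise. In this paper we remove the extra controls and treat semilinear equations, in the setting of dynamic boundary conditions.

Let $T>0$, let $G\subset\mathbb{R}^N$, $N\ge2$, be a bounded domain with smooth boundary $\Gamma$, and let $G_0\subset G$ be nonempty and open. We write $Q=(0,T)\times G$, $\Sigma=(0,T)\times\Gamma$, and $\chi_E$ for the indicator of a set $E$. The probability space $(\Omega,\F,\mathbb{P})$ is complete and carries a real Brownian motion $W$, with augmented natural filtration $\{\F_t\}_{t\ge0}$. For a Hilbert space $H$, the space $L^2_\F(0,T;H)$ consists of the square integrable, progressively measurable $H$-valued processes. We set
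\[
\LL=L^2(G,dx)\times L^2(\Gamma,d\sigma)
\]
and use bold letters for pairs, such as $\by=(y,y_\Gamma)$. Since $\F_0$ is trivial, $L^2_{\F_0}(\Omega;\LL)=\LL$. The symbols $\partial_\nu$, $\nabla_\Gamma$ and $\Delta_\Gamma$ denote the outer normal derivative, the tangential gradient and the Laplace--Beltrami operator. We abbreviate
\[
Dy=(y,\nabla y),\qquad Dy_\Gamma=(y_\Gamma,\nabla_\Gamma y_\Gamma).
\]

The state equation is
\begin{equation}\label{state}
\begin{cases}
dy-\Delta y\,dt=\big(\xi_1+f_1(Dy)+\chi_{G_0}u\big)dt+\big(\xi_3+f_2(y)\big)dW(t)&\text{in }Q,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=\big(\xi_2+g_1(Dy_\Gamma)\big)dt+\big(\xi_4+g_2(y_\Gamma)\big)dW(t)&\text{on }\Sigma,\\
y_\Gamma=y|_\Gamma&\text{on }\Sigma,\\
(y,y_\Gamma)|_{t=0}=(y_0+\tau_1\widehat y_0,\ y_{0,\Gamma}+\tau_2\widehat y_{0,\Gamma})&\text{in }G\times\Gamma.
\end{cases}
\end{equation}
The datum $\by_0=(y_0,y_{0,\Gamma})\in\LL$ and the sources $(\xi_1,\xi_2),(\xi_3,\xi_4)\in L^2_\F(0,T;\LL)$ are given. The unit vector $(\widehat y_0,\widehat y_{0,\Gamma})\in\LL$ and the small numbers $\tau_1,\tau_2$ are unknown. The only control is $u\in L^2_\F(0,T;L^2(G_0))$, which we extend by zero to $G$. It does not depend on the unknown quantities. The functional to be insensitized is
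\begin{equation}\label{Phi}
\Phi(\by)=\E\int_Q j(Dy)\,dx\,dt+\E\int_\Sigma j_\Gamma(Dy_\Gamma)\,d\sigma\,dt .
\end{equation}

The real functions $f_1,f_2,g_1,g_2,j,j_\Gamma$ may also depend on $(\omega,t,x)$, in a progressively measurable way. This dependence is not displayed, and a prime denotes the gradient in the state variables. We assume that there are constants $L\ge\ell>0$ for which the following conditions hold for all $(\omega,t,x)$.
\begin{enumerate}
\item[(H1)] The functions $f_1,f_2,g_1,g_2$ are $C^1$ in the state variables and vanish at $0$, and $|f_i'|,|g_i'|\le L$.
\item[(H2)] The functions $j,j_\Gamma$ are $C^1$ in the state variables, they vanish at $0$ together with $j',j'_\Gamma$, and $j',j_\Gamma'$ are $L$-Lipschitz.
\item[(H3)] There are an open ball $B\Subset G_0$ and a time $T_0\in(0,T]$ such that, for $(t,x)$ in the cylinder $\Cyl=(0,T_0)\times B$, the function $j$ depends on $y$ but not on $\nabla y$, and
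\[
\big(j'(a)-j'(b)\big)(a-b)\ge\ell|a-b|^2,\qquad a,b\in\mathbb{R}.
\]
\end{enumerate}
The main example is the energy
\begin{equation}\label{energy}
\Phi(\by)=\frac12\E\int_0^T\!\!\int_{\mathcal O}|y|^2\,dx\,dt+\frac12\E\int_0^T\!\!\int_{\mathcal O_\Gamma}|y_\Gamma|^2\,d\sigma\,dt,
\end{equation}
with open sets $\mathcal O\subset G$ and $\mathcal O_\Gamma\subset\Gamma$. It satisfies (H2), and it satisfies (H3) exactly when $G_0\cap\mathcal O\ne\emptyset$.

\begin{df}\label{def}
Let $\varepsilon\ge0$. A control $u$ \emph{$\varepsilon$-insensitizes} $\Phi$ if, for every unit vector $(\widehat y_0,\widehat y_{0,\Gamma})\in\LL$, the solution of \eqref{state} satisfies
\[
\left|\frac{\partial\Phi(\by)}{\partial\tau_i}\Big|_{\tau_1=\tau_2=0}\right|\le\varepsilon,\qquad i=1,2 .
\]
When $\varepsilon=0$ we say that $u$ \emph{insensitizes} $\Phi$.
\end{df}

Our main result is the following.

\begin{thm}\label{main}
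Assume \textup{(H1)--(H3)} and $\by_0=0$. There are $M>0$, depending only on $G$ and $B$, and $C>0$, depending only on $G,B,T,T_0,L,\ell$, with the following property. Whenever
\begin{equation}\label{Xi}
\Xi:=\big|e^{M/t}(\xi_1,\xi_2)\big|_{L^2_\F(0,T;\LL)}+\big|e^{M/t}(\xi_3,\xi_4)\big|_{L^2_\F(0,T;\LL)}<\infty,
\end{equation}
there is a control $u\in L^2_\F(0,T;L^2(G_0))$ which insensitizes $\Phi$ and satisfies
\[
|u|_{L^2_\F(0,T;L^2(G_0))}\le C\,\Xi .
\]
Moreover, $u$ vanishes outside $\Cyl$ and, for $\tau_1=\tau_2=0$, the controlled and uncontrolled states coincide in $Q\setminus\Cyl$ and on $\Sigma$.
\end{thm}

For approximate insensitivity no condition on the data is needed.

\begin{thm}\label{approx}
Assume \textup{(H1)--(H3)}. For all $\by_0\in\LL$, all $(\xi_1,\xi_2),(\xi_3,\xi_4)\in L^2_\F(0,T;\LL)$ and all $\varepsilon>0$, there is a control $u\in L^2_\F(0,T;L^2(G_0))$, vanishing outside $\Cyl$, which $\varepsilon$-insensitizes $\Phi$.
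\end{thm}

The insensitizing problem goes back to J.-L.~Lions \cite{Lions}. For deterministic semilinear heat equations, Bodart and Fabre \cite{BF} solved its approximate version and de Teresa \cite{dT} its exact version. Superlinear terms are considered in \cite{BGP}, and dynamic boundary conditions in \cite{ZYG}. Linear stochastic equations with Dirichlet conditions are treated by Yan and Sun \cite{YS} in the forward case and by X.~Liu \cite{Liu} in the backward case; see \cite{LY} for degenerate equations.

The closest work is that of Baroun, Boulite, Elgrou and Oukdach \cite{BBEO}. Their Theorem~1.1 insensitizes \eqref{energy} when $f_i(y)=a_iy$ and $g_i(y_\Gamma)=b_iy_\Gamma$ with bounded adapted coefficients. It uses three controls: $u$, and two controls $v_1,v_2$ which take the place of $\xi_3,\xi_4$ on all of $G$ and all of $\Gamma$. Boulite, Elgrou, Maniar and Rhandi \cite[Theorem 1.3]{BEMR} allow anisotropic diffusion, convection and a tangential gradient in the functional. Boulite, Elgrou and Rhandi \cite{BER} consider coupled systems with gradient observations. Both papers deal with linear equations and keep the controls in the diffusion, whose removal is described in \cite{BER} as an open problem. We do not consider anisotropic operators or systems here.

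Theorem~\ref{main} improves \cite[Theorem 1.1]{BBEO} in two main respects. It dispenses with $v_1$ and $v_2$, which answers the question in \cite[Remark 1.3]{BBEO}. It also covers semilinear equations, which is Problem~(2) of \cite[Section 6]{BBEO} for $C^1$ nonlinearities. In addition, the exponent $M$ no longer depends on $T$ or on the lower-order terms. Theorem~\ref{approx} answers Problem~(3) of the same list, and the functionals \eqref{Phi} answer Problem~(4) under (H2)--(H3). To our knowledge, these are the first insensitizing results for semilinear stochastic parabolic equations, with any number of controls.

\begin{rmk}
Null controllability behaves differently. It holds with an additional control in the diffusion, for linear \cite{TZ} and for globally Lipschitz \cite{HLP} equations. With a drift control alone it is known for special noise coefficients, see for instance \cite{Lu,LW}. Huang and Liu \cite{HL} showed that it can fail for a smooth deterministic noise coefficient, on an interval with Dirichlet conditions. Theorem~\ref{main} needs no regularity in $(\omega,t,x)$, because its proof observes only a forward equation.
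\end{rmk}

\begin{rmk}
As in \cite{dT}, the nonlinearities are taken $C^1$ so that the equation can be linearized. No modulus of continuity of their derivatives is needed. The assumption $\by_0=0$ and the form of the weight in \eqref{Xi} are those of \cite{BBEO}. Already for the deterministic heat equation, some initial states cannot be exactly insensitized \cite{dT}.
\end{rmk}

\begin{rmk}
In the semilinear case the linearized equation depends on the control. The usual fixed point argument is not available, since there is no compactness in $\omega$. We use instead three steps.

First, for each single direction of perturbation, we construct a control that pushes the derivative of $\Phi$ in that direction upwards at a bounded cost. This control changes the state only inside $\Cyl$, in the spirit of the fictitious control method of \cite{BGP}.

Second, we show that the set of attainable derivatives has a convex closure, by choosing between two controls according to an earlier Brownian increment. This way of randomizing was used by Pfeiffer \cite[Lemma 8]{Pf} for the reachable laws of controlled stochastic differential equations. Here it has to be uniform with respect to the observation norm. The Hahn--Banach theorem then gives approximate insensitivity in a strong norm, with bounded cost.

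Third, we remove the remaining error by an iteration modelled on the proof of the open mapping theorem. The corrections are made on events of smaller and smaller probability, so the nonlinearity does not make them interact.
\end{rmk}

Section~\ref{s2} contains the functional setting. Section~\ref{s3} expresses the derivatives of $\Phi$ through the linearized equation, and Section~\ref{s4} gives the observability inequality for that equation. Section~\ref{s5} constructs and mixes the localized controls. The two theorems are proved in Section~\ref{s6}, and Section~\ref{s7} contains further comments.

\section{Functional setting and well-posedness}\label{s2}

From now on (H1)--(H3) are in force. The letters $C$ and $c$ denote positive constants depending only on $G,B,T,T_0,L,\ell$, and $C_t$ may depend on $t$ as well. We write $\|\cdot\|$ for the norm of $L^2(\Omega\times Q)$. Functions on $B$ are extended by zero to $G$. Let
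\[
\HH=\{\by\in H^1(G)\times H^1(\Gamma):y_\Gamma=y|_\Gamma\},\qquad
|\by|^2_{\HH}=\int_G|Dy|^2dx+\int_\Gamma|Dy_\Gamma|^2d\sigma .
\]
Then $\HH\subset\LL\subset(\HH)'$ is a Gelfand triple. Define $A:\HH\to(\HH)'$, $F:\HH\to\LL$ and $S:\LL\to\LL$ by
\begin{gather*}
\langle A\by,\bv\rangle=\int_G\nabla y\cdot\nabla v\,dx+\int_\Gamma\nabla_\Gamma y_\Gamma\cdot\nabla_\Gamma v_\Gamma\,d\sigma,\\
F(\by)=\big(f_1(Dy),g_1(Dy_\Gamma)\big),\qquad S(\by)=\big(f_2(y),g_2(y_\Gamma)\big).
\end{gather*}
The maps $F$ and $S$ are $L$-Lipschitz, and \eqref{state} is understood as
\begin{equation}\label{abs}
d\by+A\by\,dt=\big(F(\by)+(\xi_1+u,\xi_2)\big)dt+\big(S(\by)+(\xi_3,\xi_4)\big)dW(t).
\end{equation}
For $0\le t_0<T$ put
\[
\Y(t_0)=L^2_\F(\Omega;C([t_0,T];\LL))\cap L^2_\F(t_0,T;\HH).
\]
The Lipschitz bounds imply the hemicontinuity, weak monotonicity, coercivity and growth conditions of the variational theory \cite[Theorems 4.2.4 and 4.2.5]{LR}. Thus, for each initial value in $L^2_{\F_{t_0}}(\Omega;\LL)$ at time $t_0$, equation \eqref{abs} has a unique solution in $\Y(t_0)$, and It\^o's formula holds for its squared norm. The same applies to the linearized equation \eqref{lin} below, and to equations with Lipschitz terms in the triple $H^1_0(B)\subset L^2(B)\subset H^{-1}(B)$.

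We denote by $\by^u$ the solution of \eqref{state} with $\tau_1=\tau_2=0$. In particular, $\by^0$ is the uncontrolled state.

\begin{lm}\label{en}
Let $\bv\in\Y(t_0)$ satisfy $d\bv+A\bv\,dt=\mathbf f\,dt+\mathbf g\,dW(t)$, where
\[
|\mathbf f|_{\LL}\le L|\bv|_{\HH}+k,\qquad|\mathbf g|_{\LL}\le L|\bv|_{\LL}+k
\]
for a square integrable process $k\ge0$. Then, with $C_0=C_0(L,T)$ and for all $t\in[t_0,T]$,
\[
\E\sup_{[t_0,t]}|\bv|^2_{\LL}+\E\int_{t_0}^t|\bv|_{\HH}^2\,ds\le C_0\Big(\E|\bv(t_0)|_{\LL}^2+\E\int_{t_0}^tk^2\,ds\Big).
\]
\end{lm}

\begin{proof}
By Young's inequality,
\[
-2\langle A\bv,\bv\rangle+2\langle\mathbf f,\bv\rangle+|\mathbf g|_{\LL}^2\le-|\bv|_{\HH}^2+C(L)\big(|\bv|_{\LL}^2+k^2\big).
\]
It\^o's formula and Gronwall's lemma give the estimate with the supremum outside the expectation. The Burkholder--Davis--Gundy inequality then moves it inside.
\end{proof}

If $\by_0=0$, the lemma bounds $\E\int_0^t|\by^0|^2_{\HH}ds$ by the sources on $(0,t)$, for each $t\le T$. Since
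\[
e^{2M/s}=e^{2M/T}+\int_s^T2Mt^{-2}e^{2M/t}\,dt,
\]
Tonelli's theorem then yields, for any $M>0$ and with $\Xi$ as in \eqref{Xi},
\begin{equation}\label{wy}
\big|e^{M/t}\by^0\big|_{L^2_\F(0,T;\HH)}\le C\,\Xi .
\end{equation}

\section{Reduction of the insensitizing control problem}\label{s3}

The linearization of \eqref{abs} along $\by^u$ is
\begin{equation}\label{lin}
d\bq+A\bq\,dt=F'(\by^u)\bq\,dt+S'(\by^u)\bq\,dW(t),
\end{equation}
where
\[
F'(\by)\bq=\big(f_1'(Dy)\cdot Dq,\ g_1'(Dy_\Gamma)\cdot Dq_\Gamma\big),\qquad S'(\by)\bq=\big(f_2'(y)q,\ g_2'(y_\Gamma)q_\Gamma\big).
\]
Its coefficients are bounded by $L$, whatever the control. For $\bq_0\in\LL$, let $\bq^u$ be the solution with initial value $\bq_0$. Define $J:\HH\to(\HH)'$ and $\Lambda_u$ by
\begin{gather}
\langle J(\by),\bv\rangle=\int_Gj'(Dy)\cdot Dv\,dx+\int_\Gamma j_\Gamma'(Dy_\Gamma)\cdot Dv_\Gamma\,d\sigma,\notag\\
\Lambda_u(\bq_0)=\E\int_0^T\langle J(\by^u),\bq^u\rangle\,dt.\label{Lam}
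\end{gather}
By (H2), $J$ is $L$-Lipschitz and $J(0)=0$. By Lemma~\ref{en}, $\Lambda_u\in(\LL)^*$.

\begin{prop}\label{red}
\textup{(i)} At $\tau_1=\tau_2=0$, the derivatives of $\Phi$ with respect to $\tau_1$ and $\tau_2$ exist and equal $\Lambda_u(\widehat y_0,0)$ and $\Lambda_u(0,\widehat y_{0,\Gamma})$. Hence $u$ $\varepsilon$-insensitizes $\Phi$ if $|\Lambda_u|_{(\LL)^*}\le\varepsilon$.

\textup{(ii)} If $\|u_n-u\|\to0$, then $\by^{u_n}\to\by^u$ in $\Y(0)$, and $\Lambda_{u_n}(\bq_0)\to\Lambda_u(\bq_0)$ for each $\bq_0\in\LL$.
\end{prop}

\begin{proof}
(i) Let $\by_\tau$ solve \eqref{abs} with initial value $\by_0+\tau\bq_0$. Lemma~\ref{en} applies to $\by_\tau-\by^u-\tau\bq^u$, with
\[
k=\big|F(\by^u+\tau\bq^u)-F(\by^u)-\tau F'(\by^u)\bq^u\big|_{\LL}+\big|S(\by^u+\tau\bq^u)-S(\by^u)-\tau S'(\by^u)\bq^u\big|_{\LL}.
\]
By (H1) and dominated convergence, $k/\tau\to0$ in $L^2(\Omega\times(0,T))$. So $(\by_\tau-\by^u)/\tau\to\bq^u$ in $\Y(0)$. By (H2),
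\[
\Big|\Phi(\by+\bv)-\Phi(\by)-\E\int_0^T\langle J(\by),\bv\rangle dt\Big|\le\frac L2|\bv|^2_{L^2_\F(0,T;\HH)} .
\]
Therefore $\tau\mapsto\Phi(\by_\tau)$ has derivative $\Lambda_u(\bq_0)$ at $0$.

(ii) The convergence of the states follows from Lemma~\ref{en}. The coefficients of \eqref{lin} then converge in measure and stay bounded. Apply Lemma~\ref{en} to $\bq^{u_n}-\bq^u$, with
\[
k=\big|(F'(\by^{u_n})-F'(\by^u))\bq^u\big|_{\LL}+\big|(S'(\by^{u_n})-S'(\by^u))\bq^u\big|_{\LL}.
\]
This tends to $0$ in $L^2$ by dominated convergence. Thus $\bq^{u_n}\to\bq^u$ in $\Y(0)$, and we can pass to the limit in \eqref{Lam}.
\end{proof}

\section{Carleman estimate and observability inequality}\label{s4}

\subsection{Observability of the linearized equation}
We use the Carleman estimate for forward equations of Baroun, Boulite, Elgrou and Maniar \cite[Theorem 3.1]{BBEM}, in the form recalled in \cite[Lemma 4.2]{BBEO}. The function $\varpi$ below is $e^{2\mu|\psi|_\infty}-e^{\mu\psi}$, where $\psi$ is the weight of Fursikov and Imanuvilov \cite{FI} and $\mu$ is fixed.

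\begin{lm}[\cite{BBEM}]\label{carl}
Let $G_1\Subset G$ be nonempty and open, and let $T_1>0$. There are a strictly positive $\varpi\in C(\overline G)$ and constants $\lambda_1,C_*\ge1$, depending only on $G,G_1,T_1$, such that the following holds. Let $\lambda\ge\lambda_1$, $\gamma(t)=1/(t(T_1-t))$ and $\theta=e^{-\lambda\gamma\varpi}$. If $d\bv+A\bv\,dt=\mathbf f\,dt+\mathbf g\,dW(t)$ on $(0,T_1)$, with $\bv(0)\in\LL$ and $\mathbf f,\mathbf g\in L^2_\F(0,T_1;\LL)$, then
\begin{align*}
&\E\int_0^{T_1}\Big(\lambda^3\gamma^3|\theta\bv|^2_{\LL}+\lambda\gamma|\theta\nabla v|_{L^2(G)}^2+\lambda\gamma|\theta\nabla_\Gamma v_\Gamma|^2_{L^2(\Gamma)}\Big)dt\\
&\qquad\le C_*\,\E\int_0^{T_1}\Big(\lambda^3\gamma^3|\theta v|^2_{L^2(G_1)}+|\theta\mathbf f|_{\LL}^2+\lambda^2\gamma^2|\theta\mathbf g|_{\LL}^2\Big)dt .
\end{align*}
\end{lm}

Let $x_0$ and $R$ be the center and the radius of $B$. Put
\[
\rho(t,x)=\frac{4t(T_0-t)}{T_0^2}\Big(1-\frac{|x-x_0|^2}{R^2}\Big)\ \text{ in }\Cyl,\qquad\rho=0\ \text{ elsewhere},
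\]
and $\Cyl_s=\{\rho>s\}$ for $0<s<1$. Then $0\le\rho\le1$, $\Cyl_s\Subset\Cyl$, and $t>sT_0/4$ on $\Cyl_s$. We measure observations by
\[
[\bq]^2=\E\int_{\Cyl}\rho^7|Dq|^2\,dx\,dt .
\]

\begin{prop}\label{obs}
There is $M=M(G,B)>0$ such that, for all data in \eqref{state}, all controls $u$ and all $\bq_0\in\LL$,
\begin{align}
|\bq^u|_{\Y(t)}&\le C_t[\bq^u],\qquad 0<t<T,\label{obs1}\\
\big|e^{-M/t}\bq^u\big|_{L^2_\F(0,T;\HH)}&\le C[\bq^u].\label{obs2}
\end{align}
\end{prop}

\begin{proof}
Let $G_1$ be the ball of center $x_0$ and radius $R/2$. The coefficients of \eqref{lin} are bounded by $L$. Hence, in Lemma~\ref{carl}, their contribution is absorbed by the left-hand side at all times where
\begin{equation}\label{absorb}
\lambda\gamma(t)\ge\max\{1,8C_*L^2\}.
\end{equation}

First take $T_1=T_0$, and fix $\lambda\ge\lambda_1$ so that \eqref{absorb} holds on $(0,T_0)$. On $(0,T_0)\times G_1$ we have $\rho\ge c/\gamma$, and so $\theta^2\gamma^3\le C\rho^7$. For $0<t\le T_0/2$, Lemma~\ref{carl} therefore gives
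\[
\E\int_{t/2}^t|\bq^u|_{\LL}^2\,ds\le C_t[\bq^u]^2 .
\]
Apply Lemma~\ref{en} from $t_0\in(t/2,t)$ and average in $t_0$. This proves \eqref{obs1} for $t\le T_0/2$, and hence for all $t$.

Next take $T_1=1$ and $\lambda=\lambda_1$, and set $M=2\lambda_1\max\varpi$. This number depends only on $G$ and $B$, and $\theta\ge e^{-M/t}$ for $t\le1/2$. Fix $t_1\le\frac12\min\{1,T_0\}$ so that \eqref{absorb} holds on $(0,t_1)$. Let $\kappa(t)$ be smooth, equal to $1$ for $t\le t_1/2$ and to $0$ for $t\ge t_1$. We apply Lemma~\ref{carl} to $\kappa\bq^u$, whose drift contains the additional term $\kappa'\bq^u$. Since $\rho\ge ct$ on $(0,t_1)\times G_1$, we again have $\theta^2\gamma^3\le C\rho^7$ there. We obtain
\[
\E\int_0^{t_1/2}e^{-2M/t}|\bq^u|_{\HH}^2\,dt\le C[\bq^u]^2+C|\bq^u|^2_{\Y(t_1/2)} .
\]
Together with \eqref{obs1}, this gives \eqref{obs2}.
\end{proof}

\subsection{The observation space and localized controls}
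Fix the data in \eqref{state}. We identify $\bq_0\in\LL$ with the solution of \eqref{lin} for $u=0$ that starts from $\bq_0$. By \eqref{obs1} and continuity at $t=0$, $[\,\cdot\,]$ is a Hilbertian norm on $\LL$. By Lemma~\ref{en}, it is bounded by $C|\cdot|_{\LL}$. Let $X$ be the completion of $\LL$ for this norm.

By \eqref{obs1}, a Cauchy sequence converges in $\Y(t)$ for each $t>0$ to a process $\bq$. By Fatou's lemma it also converges to $\bq$ for $[\,\cdot\,]$. We may thus regard the elements of the Hilbert space $X$ as solutions $\bq$ of \eqref{lin} for $u=0$ on $(0,T]$, with norm $[\bq]$.

For $0<s<1$, let $\U_s$ be the set of controls $u$ such that
\[
u=0\quad\text{and}\quad y^u=y^0\qquad\text{a.e.\ in }\Omega\times(Q\setminus\Cyl_s),
\]
and let $\U=\bigcup_s\U_s$. If $u\in\U_s$, then $Dy^u=Dy^0$ a.e.\ outside $\Cyl_s$ and $y^u_\Gamma=y^0_\Gamma$. So the coefficients of \eqref{lin} for $u$ and for $0$ differ only in $\Cyl_s$.

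Let $\bq\in X$, $u\in\U_s$ and $t_*=sT_0/4$. We define $\bq^u$ to be $\bq$ on $(0,t_*]$, and to be the solution of \eqref{lin} with initial value $\bq(t_*)$ on $[t_*,T]$. This does not depend on the choice of $s$, and it agrees with the earlier notation on $\LL$. By \eqref{obs1} and Lemma~\ref{en}, the linear map $\bq\mapsto\bq^u$ is continuous from $X$ into each $\Y(t)$, $t>0$, and also for $[\,\cdot\,]$. By density, \eqref{obs1} and \eqref{obs2} hold for all $\bq\in X$ and $u\in\U$.

Finally, set
\begin{equation}\label{Theta}
\Theta_u(\bq)=\E\int_0^T\Big(\langle J(\by^u),\bq^u\rangle-\langle J(\by^0),\bq\rangle\Big)dt,\qquad\bq\in X,\ u\in\U .
\end{equation}
The integrand vanishes for $t<t_*$, so $\Theta_u\in X^*$. On $\LL$ we have $\Theta_u=\Lambda_u-\Lambda_0$.

\section{Construction and mixing of localized controls}\label{s5}

\subsection{Choice of the support}
A control changes the coefficients of \eqref{lin}, and might thereby make the observation of $\bq^u$ much smaller than that of $\bq$. The next lemma excludes this when the support of the control is adapted to $\bq$.

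\begin{lm}\label{scale}
For each $\bq\in X\setminus\{0\}$ there is $s_*\in(0,1)$ such that, with $\phi=(\rho-s_*)_+$,
\begin{equation}\label{scale1}
[\bq]+[\bq^u]+\|\phi^3Dq^u\|\le C\|\phi^2q^u\|\qquad\text{for all }u\in\U_{s_*}.
\end{equation}
The constant $C$ does not depend on $\bq$ or $s_*$.
\end{lm}

\begin{proof}
\emph{Step 1: a doubling argument.} Let $m(s)=\E\int_{\Cyl_s}|Dq|^2dx\,dt$. Then
\[
s^7m(s)\le[\bq]^2=7\int_0^1a^6m(a)\,da .
\]
Choose $s_0\in(0,1)$ with $7s_0^6m(s_0)\ge[\bq]^2>0$. Put $C_1=4L^2C_0$ and $\epsilon_0=1/(4C_1)$. Fix $\eta\in(0,1)$, depending only on $\epsilon_0$, with $(1+\epsilon_0)(1-\eta)^7>1$, and let $s_n=(1-\eta)^ns_0$.

Since $s_n^7m(s_n)$ is bounded, there is a first $n$ for which $m(s_{n+1})\le(1+\epsilon_0)m(s_n)$. Up to this index, the sequence $s_i^6m(s_i)$ increases. Thus $s=s_n$ and $s_*=s_{n+1}$ satisfy
\begin{equation}\label{doub}
m(s_*)-m(s)\le\epsilon_0m(s),\qquad[\bq]^2\le7s^6m(s).
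\end{equation}

\emph{Step 2: comparison of $\bq^u$ and $\bq$.} Let $u\in\U_{s_*}$, and put
\[
\bv=\bq^u-\bq,\qquad m_u=\E\int_{\Cyl_s}|Dq^u|^2dx\,dt,\qquad a^u=f_1'(Dy^u).
\]
We write the bulk drift $a^u\cdot Dq^u-a^0\cdot Dq$ of $\bv$ as
\[
a^0\cdot Dv+(a^u-a^0)\cdot Dq^u\ \text{ in }\Cyl_s,\qquad a^u\cdot Dv+(a^u-a^0)\cdot Dq\ \text{ in }Q\setminus\Cyl_s ,
\]
and we split the bulk noise in the same way. The coefficients for $u$ and for $0$ agree outside $\Cyl_{s_*}$ and on $\Sigma$, and $\bv=0$ up to time $s_*T_0/4$. So Lemma~\ref{en} applies with
\[
k=2L\big|\chi_{\Cyl_s}Dq^u+\chi_{\Cyl_{s_*}\setminus\Cyl_s}Dq\big|_{L^2(G)} .
\]
With \eqref{doub}, it gives
\[
\|Dv\|^2\le C_1\big(m_u+\epsilon_0m(s)\big)=C_1m_u+\tfrac14m(s).
\]
Since $m(s)\le2m_u+2\|Dv\|^2$, it follows that
\begin{equation}\label{comp}
m(s)+\|Dv\|^2\le Cm_u .
\end{equation}
Let $I=\|\phi^3Dq^u\|^2$. On $\Cyl_s$ we have $\phi=\rho-(1-\eta)s\ge\eta\rho\ge\eta s$, so $s^6m_u\le\eta^{-6}I$. By \eqref{doub} and \eqref{comp}, $[\bq]^2\le CI$. Splitting the integral over $\Cyl_s$ and its complement, we also get
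\[
[\bq^u]^2\le\eta^{-6}I+2[\bq]^2+2s^7\|Dv\|^2\le CI .
\]

\emph{Step 3: a local energy estimate.} The function $\phi$ has compact support in $\Cyl$, and $\phi+|\phi_t|+|\nabla\phi|\le C$. It\^o's formula for $|\phi^3q^u|_{L^2(G)}^2$ gives
\begin{align*}
2\|\phi^3\nabla q^u\|^2&=\E\int_Q\Big(6\phi^5\phi_t|q^u|^2-12\phi^5q^u\,\nabla\phi\cdot\nabla q^u+2\phi^6q^u\,a^u\cdot Dq^u+\phi^6|f_2'(y^u)q^u|^2\Big)dx\,dt\\
&\le\|\phi^3\nabla q^u\|^2+C\|\phi^2q^u\|^2 .
\end{align*}
Hence $I\le C\|\phi^2q^u\|^2$, and \eqref{scale1} follows.
\end{proof}

\subsection{A delayed feedback}
We would like the state to be $y^0+\phi^4q^u$. In general no drift control produces this process, because its martingale part does not match the equation. A high gain allows us to come close enough. A small delay makes the closed loop solvable, although $f_1'$ and $f_2'$ are only continuous.

\begin{prop}\label{feed}
For each $\bq\in X$ there are $u\in\U$ and a number $\NN\ge0$ such that
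\begin{gather}
[\bq]+[\bq^u]+\|u\|\le C\NN,\label{feed1}\\
\E\int_0^T\langle J(\by^u)-J(\by^0),\bq^u\rangle\,dt\ge\frac\ell2\,\NN^2 .\label{feed2}
\end{gather}
\end{prop}

\begin{proof}
If $\bq=0$, take $u=0$ and $\NN=0$. Otherwise let $s_*$ and $\phi$ be given by Lemma~\ref{scale}, and set
\[
\zeta=\phi^2,\qquad K=(12L^2/\ell)^2,\qquad\mathcal Rv=(\zeta_t-\Delta\zeta)v-2\nabla\zeta\cdot\nabla v .
\]
The function $\zeta$ belongs to $W^{2,\infty}$ and has compact support in $\Cyl$. Uniformly in $s_*$,
\begin{equation}\label{zeta}
|\zeta_t|+|\nabla\zeta|\le C\phi,\qquad|\mathcal Rv|\le C\chi_{\Cyl_{s_*}}\big(|v|+\phi|\nabla v|\big)\quad\text{a.e.}
\end{equation}

\emph{Step 1: a family of controls in $\U_{s_*}$.} For $a\in\mathbb{R}$ define
\[
\varsigma(a)=\zeta^{-1}\big(f_2(y^0+\zeta a)-f_2(y^0)\big)\ \text{ where }\zeta>0,\qquad\varsigma(a)=0\ \text{ elsewhere}.
\]
This function is $L$-Lipschitz in $a$, and $\varsigma(0)=0$. Given $h\in L^2_\F(0,T;L^2(B))$, let $r$ solve
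\begin{equation}\label{r}
dr+(K-\Delta)r\,dt=h\,dt+\varsigma(r)\,dW(t)\ \text{ in }(0,T)\times B,\qquad r|_{\partial B}=0,\quad r(0)=0 .
\end{equation}
Define
\begin{equation}\label{u}
u=\zeta(h-Kr)+\mathcal Rr-f_1\big(D(y^0+\zeta r)\big)+f_1(Dy^0).
\end{equation}
By the product rule,
\[
d(\zeta r)-\Delta(\zeta r)\,dt=\big(\zeta(h-Kr)+\mathcal Rr\big)dt+\big(f_2(y^0+\zeta r)-f_2(y^0)\big)dW(t).
\]
Uniqueness for \eqref{abs} shows that $\by^u=\by^0+(\zeta r,0)$. Hence $u\in\U_{s_*}$.

Put $w=\zeta q^u$ and $\NN=\|w\|$. Then $w(0)=0$, $w|_{\partial B}=0$, and
\begin{equation}\label{w}
dw+(K-\Delta)w\,dt=H\,dt+f_2'(y^u)w\,dW(t),
\end{equation}
where
\[
H=H[h]:=K\zeta q^u+\mathcal Rq^u+\zeta f_1'(Dy^u)\cdot Dq^u .
\]
By \eqref{zeta},
\[
|H|\le C\chi_{\Cyl_{s_*}}|Dq^u|,\qquad\zeta|H|\le C\big(\phi^2|q^u|+\phi^3|\nabla q^u|\big).
\]
In particular $\|H\|\le Cs_*^{-7/2}[\bq^u]$. Lemma~\ref{scale} now gives, with constants independent of $h$,
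\begin{equation}\label{H}
[\bq]+[\bq^u]+\|\phi^3Dq^u\|+\|\zeta H\|\le C\NN,\qquad\|H\|\le C_2s_*^{-7/2}\NN .
\end{equation}

\emph{Step 2: closing the loop.} Fix $\delta=\min\{1,L^2s_*^7/(2C_2^2)\}$. Then, for every $h$,
\begin{equation}\label{delta}
2\delta\|H\|^2\le L^2\NN^2 .
\end{equation}
By uniqueness, the restriction of $H[h]$ to $(0,t)$ depends only on the restriction of $h$ to $(0,t)$. Proceeding on $(0,\delta),(\delta,2\delta),\dots$, we obtain in finitely many steps a process $h\in L^2_\F(0,T;L^2(B))$ such that
\[
h(t)=0\ \text{ for }t<\delta,\qquad h(t)=H[h](t-\delta)\ \text{ for }t>\delta .
\]
We use this $h$ from now on.

\emph{Step 3: $r$ is close to $w$.} Write $|v|_K^2=K\|v\|^2+\|\nabla v\|^2$. For each $\omega$, let $v$ solve
\[
v_t+(K-\Delta)v=H,\qquad v|_{\partial B}=0,\qquad v(0)=0,
\]
and set $v=0$ for $t<0$. This process is adapted. Squaring and integrating the equation gives
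\[
\|v_t\|^2+\|(K-\Delta)v\|^2\le\|H\|^2 .
\]
The translate $v_\delta=v(\cdot-\delta)$ solves the same problem with right-hand side $h$. By \eqref{delta},
\[
|v_\delta-v|_K^2\le\|v_\delta-v\|\,\|(K-\Delta)(v_\delta-v)\|\le2\delta\|H\|^2\le L^2\NN^2 .
\]
By \eqref{r} and \eqref{w}, the process $z=r-w-(v_\delta-v)$ has zero initial and boundary values and solves
\[
dz+(K-\Delta)z\,dt=\big(\varsigma(r)-f_2'(y^u)w\big)dW(t).
\]
It\^o's formula gives $2|z|_K^2\le L^2(\|r\|+\|w\|)^2$. Since $\sqrt K\ge2L$, we obtain
\[
|r-w|_K\le L\big(\|r\|+\NN\big)+L\NN\le3L\NN+L\|r-w\|\le3L\NN+\tfrac12|r-w|_K .
\]
Consequently, by the choice of $K$,
\begin{equation}\label{track}
\|\nabla(r-w)\|\le6L\NN,\qquad\|r-w\|\le\frac{\ell}{2L}\NN .
\end{equation}

\emph{Step 4: gain and cost.} The states $\by^u$ and $\by^0$ differ only in $\Cyl$. There, by (H2) and (H3),
\[
j'(y^0+\zeta r)-j'(y^0)=\alpha\,\zeta r
\]
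for a measurable function $\alpha$ with values in $[\ell,L]$. By \eqref{track}, the left-hand side of \eqref{feed2} equals
\[
\E\int_\Cyl\alpha\,rw\,dx\,dt\ge\ell\|w\|^2-L\|r-w\|\,\|w\|\ge\frac\ell2\NN^2 .
\]
It remains to bound $u$. By \eqref{u}, \eqref{zeta} and (H1),
\[
|u|\le\zeta|h|+C\big(|r|+\phi|\nabla r|\big).
\]
Since $|\zeta(t+\delta,x)-\zeta(t,x)|\le C\delta$, the estimates \eqref{H} and \eqref{delta} give
\[
\|\zeta h\|\le\|\zeta H\|+C\delta\|H\|\le C\NN .
\]
Also $\|r\|\le2\NN$ by \eqref{track}. Finally, by \eqref{zeta}, \eqref{H} and \eqref{track},
\[
\|\phi\nabla r\|\le\|\nabla(r-w)\|+\|\phi^3\nabla q^u\|+C\|\phi^2q^u\|\le C\NN .
\]
This proves \eqref{feed1}.
\end{proof}

\subsection{Mixing two controls}
A control in $\U$ is inactive for small times. We can use the Brownian motion during those times to choose at random between two controls.

\begin{lm}\label{mix}
Let $u,v\in\U$ and $\beta\in(0,1)$. There are controls $u_n\in\U$ such that, as $n\to\infty$,
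\begin{gather}
\Theta_{u_n}\to(1-\beta)\Theta_u+\beta\Theta_v\quad\text{in the norm of }X^*,\label{mix1}\\
\|u_n\|^2\to(1-\beta)\|u\|^2+\beta\|v\|^2,\qquad\|u_n-u\|^2\to\beta\|v-u\|^2 .\label{mix2}
\end{gather}
\end{lm}

\begin{proof}
Choose $s$ with $u,v\in\U_s$. Put $t_*=sT_0/4$ and $t_n=(1-2^{-n})t_*$ for $n\ge1$. Let $E_n$ be an event of probability $\beta$ determined by $W(t_{n+1})-W(t_n)$, and set
\[
u_n=\chi_{E_n}v+(1-\chi_{E_n})u .
\]
This process is adapted, because $u=v=0$ before $t_*$. An $\F_{t_*}$-measurable indicator commutes with stochastic integration after $t_*$. By uniqueness,
\begin{equation}\label{glue}
\by^{u_n}=\chi_{E_n}\by^v+(1-\chi_{E_n})\by^u,\qquad\bq^{u_n}=\chi_{E_n}\bq^v+(1-\chi_{E_n})\bq^u\quad(\bq\in X).
\end{equation}
In particular $u_n\in\U_s$.

The variables $\chi_{E_n}-\beta$ are bounded by $1$ and orthogonal in $L^2(\Omega)$. By Bessel's inequality and density, $\E[(\chi_{E_n}-\beta)Z]\to0$ for each $Z\in L^1(\Omega)$. This proves \eqref{mix2}.

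For $\ba\in L^2_{\F_{t_*}}(\Omega;\LL)$, let $\ba^u$ and $\ba^v$ solve on $[t_*,T]$ the equation \eqref{lin} for $u$ and for $v$, with initial value $\ba$. Put
\[
Z(\ba)=\int_{t_*}^T\Big(\langle J(\by^v),\ba^v\rangle-\langle J(\by^u),\ba^u\rangle\Big)dt .
\]
The linear form $\ba\mapsto\E Z(\ba)$ is bounded. So $\E Z(\ba)=\E\langle\bz,\ba\rangle$ for some $\bz\in L^2_{\F_{t_*}}(\Omega;\LL)$. Moreover $Z(\chi_{E_n}\ba)=\chi_{E_n}Z(\ba)$. With \eqref{Theta} and \eqref{glue}, we get for all $\bq\in X$
\begin{equation}\label{err}
\big(\Theta_{u_n}-(1-\beta)\Theta_u-\beta\Theta_v\big)(\bq)=\E\big[(\chi_{E_n}-\beta)\langle\bz,\bq(t_*)\rangle\big].
\end{equation}

Let $\epsilon>0$. The $\sigma$-fields $\F_{t_n}$ generate $\F_{t_*}$, and $\HH$ is dense in $\LL$. Hence there are $n_0$ and $\bz'\in L^2_{\F_{t_{n_0}}}(\Omega;\HH)$ with $\E|\bz-\bz'|^2_{\LL}\le\epsilon^2$. For $n\ge n_0$, the event $E_n$ is independent of $\F_{t_n}$, and therefore
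\[
\E\big[(\chi_{E_n}-\beta)\langle\bz',\bq(t_n)\rangle\big]=0 .
\]
The equation for $\bq$, the Cauchy--Schwarz inequality, It\^o's isometry and \eqref{obs1} give
\[
\E|\bq(t_*)-\bq(t_n)|^2_{(\HH)'}\le C(t_*-t_n)|\bq|^2_{\Y(t_*/2)}\le C_{t_*}2^{-n}[\bq]^2 .
\]
Thus the absolute value of \eqref{err} is at most
\[
C_{t_*}\Big(\epsilon+2^{-n/2}|\bz'|_{L^2(\Omega;\HH)}\Big)[\bq].
\]
Letting $n\to\infty$ and then $\epsilon\to0$ proves \eqref{mix1}.
\end{proof}

\section{Main results: proofs of Theorems \ref{main} and \ref{approx}}\label{s6}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $M$ be given by Proposition~\ref{obs}. If $\Xi=0$, then $\by^0=0$ and $u=0$ has all the required properties. Assume $\Xi>0$. By \eqref{wy} and \eqref{obs2},
\begin{equation}\label{free}
\E\int_0^T\big|\langle J(\by^0),\bq^u\rangle\big|\,dt\le C\,\Xi\,[\bq^u],\qquad\bq\in X,\ u\in\U .
\end{equation}
Taking $u=0$, we see that $\Lambda_0$ extends to an element of $X^*$. So does $\Lambda_u=\Lambda_0+\Theta_u$ for each $u\in\U$, and the extension is still given by \eqref{Lam}. Lemma~\ref{mix} holds with $\Lambda$ in place of $\Theta$.

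\emph{Step 1: approximation at a bounded cost.} We claim that there is a constant $C_3$ such that, for every $\Lambda\in X^*$ with $|\Lambda|_{X^*}\le\Xi$ and every $\epsilon>0$, some $v\in\U$ satisfies
\begin{equation}\label{claim}
|\Lambda_v-\Lambda|_{X^*}\le\epsilon,\qquad\|v\|<C_3\Xi .
\end{equation}

Given $\bq\in X$, take $u$ and $\NN$ from Proposition~\ref{feed}. By \eqref{feed1}, \eqref{feed2} and \eqref{free},
\[
\Lambda_u(\bq)-\Lambda(\bq)\ge\frac\ell2\NN^2-C\,\Xi\,\NN,\qquad\|u\|\le C\NN .
\]
With $b=\ell/(4C^2)$ and $C_4=C^2/\ell$, this gives
\begin{equation}\label{lagr}
\sup_{u\in\U}\Big(\Lambda_u(\bq)-\Lambda(\bq)-b\|u\|^2\Big)\ge-C_4\Xi^2\qquad\text{for all }\bq\in X .
\end{equation}
Consider the set
\[
\mathcal K=\{(\Lambda_u,a):u\in\U,\ a\ge\|u\|^2\}\subset X^*\times\mathbb{R}.
\]
By Lemma~\ref{mix}, a convex combination of two points of $\mathcal K$ lies in the closure $\overline{\mathcal K}$. Hence $\overline{\mathcal K}$ is convex.

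Let $a_0=C_4\Xi^2/b$, and suppose that $(\Lambda,a_0)\notin\overline{\mathcal K}$. As $X$ is a Hilbert space, the separation theorem provides $\bq\in X$ and $b'\in\mathbb{R}$ with
\[
\sup_{u\in\U,\ a\ge\|u\|^2}\big(\Lambda_u(\bq)-b'a\big)<\Lambda(\bq)-b'a_0 .
\]
Letting $a\to\infty$ shows that $b'\ge0$. Since $a\ge0$, the strict inequality persists when $b'$ is slightly increased, so we may assume $b'>0$. After multiplying $(\bq,b')$ by a positive number, we may assume $b'=b$. This contradicts \eqref{lagr}. Thus $(\Lambda,a_0)\in\overline{\mathcal K}$, and \eqref{claim} holds with $C_3^2=2C_4/b$.

\emph{Step 2: iteration.} We construct $u_n\in\U$, $n\ge0$, such that
\begin{equation}\label{iter}
\|u_n\|<C_3\Xi,\qquad|\Lambda_{u_n}|_{X^*}\le2^{-n-1}\Xi,\qquad\|u_n-u_{n-1}\|\le2^{1-n/2}C_3\Xi,
\end{equation}
the last condition being required for $n\ge1$. Step 1 with $\Lambda=0$ gives $u_0$.

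Suppose that $u_{n-1}$ has been chosen, and let $\beta=2^{-n}$. The functional
\[
\Lambda=-\frac{1-\beta}{\beta}\Lambda_{u_{n-1}}
\]
has norm at most $\Xi$. Take $v$ as in \eqref{claim}, with $\epsilon=\Xi/4$. Then
\begin{gather*}
\big|(1-\beta)\Lambda_{u_{n-1}}+\beta\Lambda_v\big|_{X^*}=\beta|\Lambda_v-\Lambda|_{X^*}<2^{-n-1}\Xi,\\
(1-\beta)\|u_{n-1}\|^2+\beta\|v\|^2<C_3^2\Xi^2,\qquad\beta\|v-u_{n-1}\|^2<2^{2-n}C_3^2\Xi^2 .
\end{gather*}
These inequalities are strict. Lemma~\ref{mix}, applied to $u_{n-1}$ and $v$, therefore gives $u_n$ satisfying \eqref{iter}.

\emph{Step 3: passage to the limit.} By \eqref{iter}, the sequence $(u_n)$ converges strongly in $L^2_\F(0,T;L^2(G_0))$ to a control $u$ with $\|u\|\le C_3\Xi$. By Proposition~\ref{red}(ii),
\[
\Lambda_u(\bq_0)=\lim_{n\to\infty}\Lambda_{u_n}(\bq_0)=0\qquad\text{for all }\bq_0\in\LL .
\]
So $u$ insensitizes $\Phi$, by Proposition~\ref{red}(i). Each $u_n$ vanishes outside $\Cyl$, and each $\by^{u_n}$ equals $\by^0$ in $Q\setminus\Cyl$ and on $\Sigma$. These properties pass to the limit.
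\end{proof}

\begin{proof}[Proof of Theorem~\ref{approx}]
The data are now arbitrary, which is allowed in Sections~\ref{s4} and~\ref{s5}. Let $\mathcal V$ be the closure of $\{\Lambda_u:u\in\U\}$ in $(\LL)^*$. The restriction map $X^*\to(\LL)^*$ is continuous, and $\Lambda_u=\Lambda_0+\Theta_u$ on $\LL$. By Lemma~\ref{mix}, $\mathcal V$ is convex.

Fix $\bq_0\in\LL\setminus\{0\}$, and let $\bq\in X$ be the corresponding solution, so that $[\bq]>0$. For $\kappa>0$, apply Proposition~\ref{feed} to $\kappa\bq$ and call the control $u_\kappa$. By \eqref{feed1}, \eqref{feed2} and Lemma~\ref{en},
\[
\kappa\Lambda_{u_\kappa}(\bq_0)\ge c\kappa^2[\bq]^2-C\kappa\,|\by^0|_{\Y(0)}|\bq_0|_{\LL}.
\]
Hence $\Lambda_{u_\kappa}(\bq_0)\to+\infty$ as $\kappa\to\infty$. So $\mathcal V$ lies in no closed half-space, and $\mathcal V=(\LL)^*$. In particular $0\in\mathcal V$, and Proposition~\ref{red}(i) completes the proof.
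\end{proof}

\section{Conclusion and further comments}\label{s7}

Under (H1)--(H3), one localized drift control gives exact insensitivity for the zero initial state and sources satisfying \eqref{Xi}. It gives approximate insensitivity for all data. We close with a consequence for linear equations and some questions.

\begin{enumerate}
\item Consider the linear setting of \cite{BBEO}, with the functional \eqref{energy} and $\by_0=0$. Let $(p,p_\Gamma,P,\widehat P)$ be the backward component of the adjoint cascade system of \cite[Section 3]{BBEO}, associated with $\bq_0$. It\^o's formula gives
\[
\Lambda_u(\bq_0)=\E\int_Q\big((\xi_1+u)p+\xi_3P\big)dx\,dt+\E\int_\Sigma\big(\xi_2p_\Gamma+\xi_4\widehat P\big)d\sigma\,dt .
\]
Applying Theorem~\ref{main} to $(\xi_1,\xi_2,\xi_3,\xi_4)=e^{-2M/t}(p,p_\Gamma,P,\widehat P)$, we obtain
\[
\big|e^{-M/t}(p,p_\Gamma)\big|_{L^2_\F(0,T;\LL)}+\big|e^{-M/t}(P,\widehat P)\big|_{L^2_\F(0,T;\LL)}\le C\|\chi_\Cyl\,p\|.
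\]
Compared with \cite[Proposition 4.1]{BBEO}, the terms $P$ and $\widehat P$ have moved from the right-hand side to the left. In this linear case, a bound for $\bq$ by a local norm of $p$ alone already occurs inside the proof of \cite[Theorem 4.1]{BBEO}. It rests on the state and its linearization having the same noise coefficient, which is no longer so when $f_2$ is nonlinear.

\item The bounds on $f_i'$ and $g_i'$ are used in Proposition~\ref{obs} and throughout Section~\ref{s5}. Our proof does not cover superlinear reactions, or noise terms that depend on the gradient.

\item Condition (H3) is essential to the method, because the state is modified only inside $\Cyl$. We leave open the case of disjoint control and observation regions, and the case of a functional that involves $\nabla y$ throughout the control region.

\item The control in Theorem~\ref{main} comes from a separation argument and repeated randomization. It would be useful to have a constructive version.
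\end{enumerate}

\end{document}
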